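# Limits on verifying dissipativity from noisy data when the lag is overestimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koch, Berberich and Allgöwer verify dissipativity for all input-output models whose equation error satisfies a quadratic bound. They report that their test fails when the lag is overestimated, and they leave its repair open. We determine how much can be repaired. Suppose that the lag is overestimated by $r\ge1$, that noise may enter every output, and that a centered quadratic bound overestimates the weighted energy of the noise and of its first $r$ shifts by a factor $\kappa$. If $\kappa\ge1+1/r$, the consistent models have no common storage function, quadratic or not, for any finite gain or passivity index. If $\kappa\ge\min\{2,1+2/(r-1)\}$, one of them is not dissipative, so no test with the same information can succeed. Both statements hold for every plant, input, noise sequence, data length and signal-to-noise ratio. Explicit experiments with small noise show that the first threshold is exact and that the second is sharp to first order in $1/r$. For unweighted energy bounds and odd $r$, the coefficient 2 is replaced by one between $7/6$ and $\pi^2/8$.

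## I. Introduction

Feedback theorems often need only a gain or a passivity index of the plant, which makes it attractive to certify such properties from measurements. Building on the fundamental lemma [2], Koch, Berberich and Allgöwer [1] do so from one input-output trajectory and an upper bound $l$ on the lag. For exact data, any upper bound works. For noisy data, they give a linear matrix inequality (LMI) that certifies all models consistent with a quadratic noise bound [1, Thm. 6]. They observe that it gives no reasonable result when $l$ is too large, and they ask for a tight version [1, Rems. 9 and 10]. They also suggest parameter-dependent storage functions as a way to reduce conservatism [1, Rem. 5].

Related work falls into three groups. The first derives LMIs that are necessary and sufficient for a common quadratic storage or Lyapunov function on a given data set [3], [4]. The second treats non-minimal input-output realizations by reducing or augmenting them [5]–[7]. The third, which is closest to this paper, studies the extra modes of over-parameterized models. Lee et al. [8] show that the minimum-norm model has stable extra modes. Dinh et al. [9, Prop. 2] multiply the plant equation by an unstable polynomial to show that, for noise-free data, an over-parameterized model set contains an unstabilizable model. They also use a cancellation at $-1$ to bound the margin of particular noisy records numerically.

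We use the same multiplication. With noise, it amplifies the equation error, so a tight noise bound can exclude the dangerous multipliers. To our knowledge, it was not known how tight the bound must be. Call the factor by which it overestimates the noise energy its *slack* (Def. 2). For $r$ excess lags we prove the following.

| Storage function | Noise weight | Impossible in every experiment if the slack is at least | Possible in some experiment if the slack is below |
|---|---|---|---|
| common | arbitrary | $1+1/r$ | $1+1/r$ |
| model-dependent | arbitrary | $\min\{2,\,1+2/(r-1)\}$ | $1+2/r-O(r^{-3/2})$ |
| model-dependent | uniform | $1+\pi^2/(8r)+O(r^{-2})$ | $1+7/(6r)-O(r^{-2})$, $r$ odd |

The last column assumes a minimal, strictly dissipative plant and sufficiently small noise. Its last two entries use one output. In the last row, the noise energy includes $r$ earlier samples.

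The first threshold is attained by the LMI of [1] itself. Thus non-quadratic common storage functions cannot raise it, and dropping the common storage function can asymptotically only double its excess over 1.

Sec. II gives the setting. Secs. III and IV prove the impossibility results, and Sec. V proves the converse results, including a phase transition for i.i.d. noise. Sec. VI applies the results to the example of [1].

## II. Problem setup

Let $w_k=(u_k,y_k)\in\mathbb R^{m+p}$, and let $z$ be the delay operator. A *model* is a real $p\times(m+p)$ polynomial matrix $\Theta(z)=\sum_{j=0}^l\Theta_jz^j$ such that the $y$-part of $\Theta_0$ is $I$. It describes the equation $(\Theta w)_k=0$, with extended state $\xi_k=(w_{k-1},\dots,w_{k-l})$. We identify polynomials with their coefficient arrays.

A model is *stable* if the determinant of its $y$-part has no zero in $|z|\le1$. It is *controllable* if $\Theta(z)$ has full row rank for all $z\in\mathbb C$. Controllable models are dense.

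A *supply rate* is a form $s(w)=w^\top\Pi w$, where $\Pi$ has $m$ positive and $p$ negative eigenvalues. This covers every finite gain and every input-feedforward passivity index.

**Definition 1.** A *storage function* for $\Theta$ is a function $F$, bounded from below, such that
$$F(\xi_{k+1})-F(\xi_k)\le s(w_k)\quad\text{whenever }(\Theta w)_k=0. \tag{1}$$
If one exists, $\Theta$ is *dissipative*. The storage function is *strict* if it is a positive definite quadratic form and (1) is strict for $(w_k,\xi_k)\ne0$.

By the bounded real lemma, a stable model with gain less than $\gamma$ has a strict storage function for $s=\gamma^2|u|^2-|y|^2$.

The plant is a model $\Theta^\circ$ driven by noise: $(\Theta^\circ w)_k=v_k$ for $k\ge0$. We record $w_0,\dots,w_{N-1}$ and put $T=N-l$. Let $H$ have the columns $(w_k,\dots,w_{k-l})$ for $k=l,\dots,N-1$, and let $V=\Theta^\circ H$.

**Assumption 1.** Matrices $M\succeq0$ and $R\succ0$ with $VMV^\top\preceq R$ are known.

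This is the noise model of [1, Sec. VI] with $b_v=I$, $S_v=0$ and $Q_v=-M$, except that $M$ may be singular. The weight is *uniform* if $M=I/T$. The set of consistent models is
$$\Sigma=\{\Theta:\ \Theta HMH^\top\Theta^\top\preceq R\}.$$
Every element of this convex set could have produced the data. A correct test that knows only the data, $l$, $M$ and $R$ must therefore certify all of them.

**Definition 2.** There are $r\ge1$ *excess lags* in the direction $x\in\mathbb R^p\setminus\{0\}$ if $\theta=x^\top\Theta^\circ$ has degree at most $l-r$. Put $e_k=x^\top v_k$ and, for $0\le i,j\le r$,
$$e^{(j)}=(e_{l-j}\ \cdots\ e_{N-1-j}),\qquad \Gamma_{ij}=e^{(i)}Me^{(j)\top}.$$
The *slack* is $\kappa=x^\top Rx/\max_j\Gamma_{jj}\in(0,\infty]$.

If $\Theta^\circ$ has degree $\underline l<l$, then $r=l-\underline l$ works for every $x$. Large slack in a single direction will suffice for impossibility.

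A *multiplier* is a real polynomial $c$ of degree at most $r$ with $c(0)=1$. Writing $\|f\|_M^2=fMf^\top$ for a row $f$, we have
$$\|(c\theta)H\|_M^2=c^\top\Gamma c. \tag{2}$$

We need two consequences of the standard ellipsoidal description of $\Sigma$ (cf. [3], [4]). Write $\Theta H=Y-KZ$, where $K$ contains the free coefficients and $Z$ the regressors.

**Lemma 1.** Let $\vartheta$ be a real polynomial row of degree at most $l$ whose constant coefficient has $y$-part $x^\top\ne0$. If $\|\vartheta H\|_M^2\le x^\top Rx$, then $\vartheta=x^\top\Theta$ for some $\Theta\in\Sigma$. If this inequality is strict and $VMV^\top\prec R$, then $\Theta$ can be taken in the interior of $\Sigma$.

*Proof.* Choose $\hat K$ such that $E=Y-\hat KZ$ satisfies $EMZ^\top=0$. Put $B=ZMZ^\top$ and $D=R-EME^\top$. The model $\hat K+\Delta$ is consistent if and only if $\Delta B\Delta^\top\preceq D$. In particular, $D\succeq0$.

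Let $x^\top\hat K+\delta$ be the free coefficients of $\vartheta$. The hypothesis says that $\delta B\delta^\top\le x^\top Dx$. If $x^\top Dx=0$, take $\Delta=x\delta/|x|^2$. Otherwise take $\Delta=Dx\delta/(x^\top Dx)$ and use $Dxx^\top D\preceq(x^\top Dx)D$. In both cases $x^\top\Delta=\delta$ and $\Delta B\Delta^\top\preceq D$. Under the strict hypotheses, $D\succ0$ and the last inequality is strict. ∎

**Lemma 2.** A solution of the LMI in [1, Thm. 6] yields a common strict storage function for $\Sigma$. The converse holds if $\Sigma$ is bounded.

*Proof.* The LMI asks for $P\succ0$ and $\tau>0$ such that a quadratic form $\mathcal D_P(\alpha,\beta,\omega)-\tau\mathcal E$ is positive definite. Here
$$\mathcal E=x^\top Rx-\|x^\top Y-\omega^\top Z\|_M^2,\qquad x=(0\ \ I)\alpha+\beta.$$
The dualization lemma [10] says that a nonsingular symmetric matrix with $d$ positive eigenvalues is positive definite on a $d$-dimensional subspace if and only if its inverse is negative definite on the orthogonal complement. Apply it to $\operatorname{diag}(P^{-1},-P^{-1},\Pi)$, as in [1]. It shows that $\mathcal D_P$ is positive definite on $\{\omega=K^\top x\}$ exactly when $\xi^\top P^{-1}\xi$ is a strict storage function for $K$. For consistent $K$ we have $\mathcal E\ge0$ on this subspace, which proves the first claim.

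Conversely, let $\xi^\top P^{-1}\xi$ be a common strict storage function. If $\mathcal E\ge0$, then $\omega=K^\top x$ for a consistent $K$. For $x\ne0$ this is Lemma 1. For $x=0$, boundedness gives $ZMZ^\top\succ0$ and hence $\omega=0$. So $\mathcal D_P>0$ on $\{\mathcal E\ge0\}\setminus\{0\}$. By the strict S-lemma [11], this implies that $\mathcal D_P-\tau\mathcal E$ is positive definite for some $\tau>0$. ∎

## III. Limits of common storage functions

Our first result makes no assumption on the statistics of the noise or on the regularity of the storage function.

**Theorem 1.** Let Assumption 1 hold, with $r$ excess lags and slack $\kappa\ge1+1/r$. Then there is no supply rate for which the models in $\Sigma$ have a common storage function.

*Proof.* Suppose that $F$ is a common storage function.

*1) Switched trajectories have bounded energy.* Choose $L\in\mathbb R^{(m+p)\times p}$ with $L^\top\Pi L\prec0$. Then $s(w)\le-\delta|w|^2$ on $\operatorname{im}L$ for some $\delta>0$.

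For every $\Theta\in\Sigma$, the matrix $\Theta_0L$ is invertible. Otherwise some nonzero $w\in\operatorname{im}L$ has $\Theta_0w=0$. Every multiple of $w$ is then a valid step from $\xi=0$, and (1) makes $F$ unbounded from below.

Start a new trajectory with $\tilde w_{-1}=(0,x/|x|^2)$ and $\tilde w_k=0$ for $k<-1$. At each time $k\ge0$, choose any consistent model, and let $\tilde w_k$ be the unique element of $\operatorname{im}L$ that satisfies its equation. By (1),
$$\delta\sum_{k\ge0}|\tilde w_k|^2\le F(\tilde\xi_0)-\inf F.$$
Hence $\eta=\theta\tilde w$ has energy bounded independently of the choices. Also $\eta_{-1}=1$ and $\eta_k=0$ for $k<-1$.

*2) Reduction to a scalar recursion.* Put $G=(1+1/r)\Gamma/(x^\top Rx)$, so that $G_{jj}\le1$. Let $\mathcal C$ be the set of multipliers with $c^\top Gc\le1+1/r$. By (2) and Lemma 1, at each time $k\ge0$ we can enforce $(c\eta)_k=0$ for any $c\in\mathcal C$.

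Let $G'$ be $G$ without row and column 0. If $G'$ is singular, then $\mathcal C$ contains a line $1+t\,d(z)$ with $d\ne0$. Some member $c$ of this line has a zero in $(0,1)$. Using it at all times makes $\eta$ a shifted impulse response of $1/c$, which has infinite energy. So $G'\succ0$.

Let $\hat c$ minimize $c^\top Gc$ over multipliers, and put $\rho^2=1+1/r-\hat c^\top G\hat c>0$. For $d(z)=\sum_{j=1}^rd_jz^j$ with complex coefficients,
$$(\hat c+d)^*G(\hat c+d)=\hat c^\top G\hat c+d^*G'd. \tag{3}$$
Thus $\mathcal C=\{\hat c+d:\ d\text{ real},\ d^\top G'd\le\rho^2\}$.

*3) Random switching.* Put $\bar\eta_k=(\eta_{k-1},\dots,\eta_{k-r})$. Choosing $d$ to maximize or minimize $d^\top\bar\eta_k$, we enforce
$$(\hat c\eta)_k=\pm\rho\,(\bar\eta_k^\top G'^{-1}\bar\eta_k)^{1/2},\qquad k\ge0,$$
with independent fair signs. These random variables are orthogonal to each other and to $(\hat c\eta)_{-1}=1$. By step 1, $J=\sum_{k\ge0}\mathbb E(\hat c\eta)_k^2$ is finite.

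For $|\zeta|=1$, put $g(\zeta)=\mathbb E|\sum_k\eta_k\zeta^k|^2$ and $\psi=(\zeta,\dots,\zeta^r)^\top$. Let $\int$ denote the mean over the unit circle. Orthogonality and Parseval's identity give
$$|\hat c|^2g=1+J\ \text{ a.e.},\qquad \rho^2\!\int g\,\psi^*G'^{-1}\psi=J. \tag{4}$$

*4) Averaging over the circle.* The complex polynomial $c_\zeta(z)=1-\frac1r\sum_{j=1}^r(z/\zeta)^j$ vanishes at $\zeta$, and
$$\int c_\zeta^*Gc_\zeta=G_{00}+\frac1{r^2}\sum_{j=1}^rG_{jj}\le1+\frac1r.$$
By (3), $d_\zeta=c_\zeta-\hat c$ satisfies $\int d_\zeta^*G'd_\zeta\le\rho^2$. Since $\hat c(\zeta)=-d_\zeta^\top\psi$, the Cauchy–Schwarz inequality and (4) yield
$$1+J=\Big(\int|\hat c|\sqrt g\Big)^2\le\Big(\int d_\zeta^*G'd_\zeta\Big)\Big(\int g\,\psi^*G'^{-1}\psi\Big)\le J.$$
This is a contradiction. ∎

**Remark 1.** Bounding worst-case switching from below by mean-square growth is a classical device (cf. [12]). For $G=I$, the number $1/r$ is the squared Euclidean stability radius of $z^r$ among monic polynomials (cf. [13]). Theorem 1 shows that no other noise correlation or weight does better.

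## IV. Limits of model-dependent storage functions

The preceding proof switches between models and uses complex multipliers. To exclude every test, we need a single real multiplier.

**Lemma 3.** Let a multiplier $c$ have a zero $\zeta$ on the unit circle, and let $c^\top\Gamma c\le x^\top Rx$.

1. The set $\Sigma$ contains a model that is not stabilizable and is not dissipative for any supply rate.
2. Suppose that the inequality is strict and $VMV^\top\prec R$. Then, for every supply rate, $\Sigma$ contains a controllable model that is not dissipative. If $\Theta^\circ$ is stable, $\Sigma$ also contains stable controllable models of arbitrarily large gain.

*Proof.* 1) Lemma 1 gives $\Theta\in\Sigma$ with $x^\top\Theta=c\theta$. Along its trajectories, $\eta=\theta w$ obeys $c\eta=0$ for every input, so it is not stabilizable.

With $L$ as before, $\Theta(\zeta)La=0$ for some $a\ne0$. The real and imaginary parts of $\zeta^{-k}La$ are trajectories in $\operatorname{im}L$. At least one has infinite energy and hence total supply $-\infty$, which contradicts (1). This argument applies to any model with $\det(\Theta(\zeta)L)=0$ and $0<|\zeta|\le1$.

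2) Apply Lemma 1 to $c(\lambda z)\theta(z)$ with $\lambda$ slightly larger than 1. This gives an interior model $\Theta'$ with $x^\top\Theta'(\zeta/\lambda)=0$. Perturb $L$ so that $\det(\Theta'_0L)\ne0$. By Rouché's theorem, $\det(\Theta(z)L)$ has a zero in $0<|z|<1$ for every $\Theta$ near $\Theta'$. None of these models is dissipative, and some are controllable.

Now let $\Theta^\circ$ be stable. The segment from $\Theta^\circ$ to $\Theta'$ lies in the interior of $\Sigma$. Let $\Theta''$ be its first model that is not stable. The $y$-part of $\Theta''$ is nonsingular in $|z|<1$ and has a left null vector $a^*$ at some $\zeta_0$ on the circle. Perturb the $u$-part so that $a^*$ does not annihilate it at $\zeta_0$. As $\lambda\uparrow1$, the models $\Theta''(\lambda z)$ are interior and stable, and their transfer matrices are unbounded at $\zeta_0$. A further small perturbation makes them controllable. ∎

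For the uniform weight, we also use
$$\bar\kappa=T\,x^\top Rx\Big/\sum_{k=l-r}^{N-1}e_k^2,$$
which differs from $\kappa$ only through $r$ samples at the ends of the record.

**Theorem 2.** Let Assumption 1 hold with $r$ excess lags. The first conclusion of Lemma 3 holds in each of these cases.

1. $\kappa\ge2$, or $r\ge2$ and $\kappa\ge1+2/(r-1)$.
2. The weight is uniform and $\bar\kappa\ge\sec^{2q}\big(\pi/(4q)\big)$, where $q=\lceil r/2\rceil$.

If the slack inequality is strict and $VMV^\top\prec R$, the second conclusion holds as well.

*Proof.* In each case we find a multiplier for Lemma 3 by averaging.

1) The mean of $c^\top\Gamma c$ over $c=1\pm z$ is $\Gamma_{00}+\Gamma_{11}$. This settles $\kappa\ge2$.

For $r\ge2$ and $t=0,\dots,2r+1$, put $\omega_t=\pi t/(r+1)$ and $\phi_t=(\cos j\omega_t)_{j=1}^r$. Summing roots of unity gives
$$\sum_{j=1}^r\cos(j\omega_t)e^{ij\omega_t}=a_t:=\begin{cases}r,&t\in\{0,r+1\},\\(r-1)/2,&\text{otherwise.}\end{cases}$$
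So the multiplier $c=(1,d)$ with $d=-\phi_t/a_t$ vanishes at $e^{i\omega_t}$. Moreover,
$$\sum_ta_t=r(r+1),\qquad\sum_t\phi_t=0,\qquad\sum_t\phi_t\phi_t^\top=(r+1)I.$$
Choose $t$ with probability $a_t/(r(r+1))$. Then $\mathbb Ed=0$ and $\mathbb Edd^\top\preceq\frac2{r(r-1)}I$. Therefore
$$\mathbb E\,c^\top\Gamma c\le\Big(1+\frac2{r-1}\Big)\max_j\Gamma_{jj}.$$

2) Put $\beta=\pi/(4q)$, $b_j=(\cos j\beta,-\sin j\beta)^\top$ and $U_j(z)=b_jb_j^\top+z(I-b_jb_j^\top)$. Define
$$f(z)=U_1(z)\cdots U_{q-1}(z)\,b_q,\qquad c(z)=\frac{f_1(z^2)+zf_2(z^2)}{\cos^q\beta}.$$
We have $f_1(0)=\prod_{j=1}^qb_{j-1}^\top b_j=\cos^q\beta$ and $f(1)=(1,-1)^\top/\sqrt2$. Hence $c$ is a multiplier of degree at most $2q-1\le r$ with $c(1)=0$.

Each $U_j$ is unitary on the circle, so there
$$|c(z)|^2+|c(-z)|^2=2\sec^{2q}\beta.$$
Set $e$ to zero outside $[l-r,N-1]$. By Parseval's identity, one of the filters $c(\pm z)$ increases its energy by a factor of at most $\sec^{2q}\beta$. For that filter, $Tc^\top\Gamma c$ is at most the filtered energy. ∎

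**Remark 2.** The second construction uses the standard factorization of lossless filters [14]. It is a two-point variant of Halász's problem on polynomials with a prescribed zero, solved in [15].

## V. Dissipativity below the thresholds

We now turn to the converse results.

**Assumption 2.** For some invertible matrix $S$, the matrix $S\Theta^\circ$ is a minimal basis: it is row reduced and has full row rank for all $z\in\mathbb C$. Its rows $\theta_i$ have degrees $\ell_1\le\dots\le\ell_p\le l$, and $r=l-\ell_1\ge1$.

Every minimal state-space system has such a basis. The $\ell_i$ are its observability indices and $n=\sum\ell_i$ is its order, so $r\ge1$ means $n<pl$. By [16], the rows of degree at most $l$ that annihilate all noise-free trajectories form the space
$$\mathcal K=\Big\{\sum_ic_i\theta_i:\ \deg c_i\le r_i\Big\},\qquad r_i=l-\ell_i. \tag{5}$$

In this section, experiments start at rest, $M\succ0$, and the input is persistently exciting of order $n+l+1$. We scale the noise to $\varepsilon v$ and its bound to $\varepsilon^2R$, which preserves the slack. The consistent set is denoted by $\Sigma_\varepsilon$.

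Write $HM^{1/2}=H_0+\varepsilon H_1$, where $H_0$ comes from the noise-free response. By the fundamental lemma [2], the columns of $H_0$ span all noise-free windows. Hence its left kernel is $\mathcal K$.

Let $\mathcal V$ be the matrix with columns $(v_k,\dots,v_{k-r})$, $k=l,\dots,N-1$, multiplied on the right by $M^{1/2}$. With $\mathcal P$ the orthogonal projector onto $\ker H_0$, put $\Gamma_\perp=\mathcal V\mathcal P\mathcal V^\top$.

**Lemma 4.** Let $\Gamma_\perp\succeq\Gamma_-\succ0$. Let $\mathcal L$ be the compact set of models $C\Theta^\circ$, where $C$ is a $p\times p$ polynomial matrix with
$$\deg C\le r,\qquad C(0)=I,\qquad C\Gamma_-C^\top\preceq R.$$
Every neighborhood of $\mathcal L$ contains $\Sigma_\varepsilon$ for all $0<\varepsilon<\varepsilon_0$. The number $\varepsilon_0>0$ depends on the experiment only through $\Gamma_-$, $R$, a lower bound $\sigma>0$ on the nonzero singular values of $H_0$, and an upper bound $h$ on $\|H_1\|$ and $\|\mathcal V\|$.

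*Proof.* By (5), any $\Theta\in\Sigma_\varepsilon$ can be written as $C\Theta^\circ+\Delta$, where $\deg C\le r$ and the rows of $\Delta$ are orthogonal to $\mathcal K$. Consistency says that
$$E=C\mathcal V+\Delta H_1+\varepsilon^{-1}\Delta H_0$$
satisfies $EE^\top\preceq R$. Estimating $E\mathcal P$ and $E$ gives
$$\lambda_{\min}(\Gamma_-)^{1/2}\|C\|\le\|R\|^{1/2}+h\|\Delta\|,$$
$$\sigma\|\Delta\|\le\varepsilon\big(\|R\|^{1/2}+h\|C\|+h\|\Delta\|\big).$$
Hence $C=O(1)$ and $\Delta=O(\varepsilon)$. The normalization of $\Theta_0$ gives $C(0)=I+O(\varepsilon)$, and $E\mathcal PE^\top\preceq R$ gives $C\Gamma_-C^\top\preceq R+O(\varepsilon)I$. The constants depend only on the stated quantities and the plant. So every limit point as $\varepsilon\to0$ lies in $\mathcal L$. ∎

**Lemma 5.** Let $F_0$ be a strict storage function for $\Theta^\circ$, and put $\eta=S\Theta^\circ w$. There is $\lambda>0$ with the following property. If a quadratic form $W\ge0$ satisfies $W(\xi_{k+1})-W(\xi_k)\le-|\eta_k|^2$ along a model, then $F_0+\lambda W$ is a strict storage function for that model.

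*Proof.* The form $F_0(\xi_{k+1})-F_0(\xi_k)-s(w_k)$ is negative definite on $\{\eta_k=0\}$. By Finsler's lemma, there is $\lambda>0$ such that it is less than $\lambda|\eta_k|^2$ for all $(w_k,\xi_k)\ne0$. Add $\lambda$ times the inequality for $W$. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold for an experiment as above, and let $\Theta^\circ$ have a strict storage function. Suppose that, for some matrix $\Lambda$,
$$\Gamma_\perp\succeq I_{r+1}\otimes\Lambda,\qquad R\prec(1+1/r)\Lambda.$$
Then the LMI of [1, Thm. 6] is feasible for all sufficiently small $\varepsilon>0$.

*Proof.* Multiplying $S$ on the left by an invertible lower triangular matrix preserves Assumption 2. So we may assume $S\Lambda S^\top=I$. Choose $0<\rho<1/r$ with $SRS^\top\preceq(1+\rho)I$, and take $\Gamma_-=I_{r+1}\otimes\Lambda$.

For $C\Theta^\circ\in\mathcal L$, the matrix $\tilde C=SCS^{-1}$ satisfies $\sum_{j\ge1}\tilde C_j\tilde C_j^\top\preceq\rho I$. By (5), its column $i$ has degree at most $r_i$. Along this model $\tilde C\eta=0$, so
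$$|\eta_k|^2\le\rho\sum_i\sum_{j=1}^{r_i}\eta_{i,k-j}^2.$$
The form $W_0=\sum_i\sum_{j=1}^{r_i}(r_i+1-j)\eta_{i,k-j}^2$ depends only on $\xi_k$. Its increment is
$$\sum_ir_i\eta_{i,k}^2-\sum_i\sum_{j=1}^{r_i}\eta_{i,k-j}^2\le-(1/\rho-r)|\eta_k|^2.$$
Lemma 5 with $W=W_0/(1/\rho-r)$ gives a common strict storage function on $\mathcal L$. It remains strict on a bounded neighborhood of $\mathcal L$. Lemmas 4 and 2 complete the proof. ∎

For i.i.d. noise and the uniform weight, the threshold of the LMI is also the threshold of every other test.

**Corollary 1.** Let $\Theta^\circ$ be stable, start at rest and satisfy Assumption 2. Let $u$ and $v$ be independent zero-mean i.i.d. sequences with finite positive definite covariances, that of $v$ being $\Lambda$. Use the noise $\varepsilon v$, the uniform weight and the bound $\kappa_0\varepsilon^2\Lambda$, where $\kappa_0>1$.

1. If $\kappa_0<1+1/r$ and $\gamma$ exceeds the true gain, there is $\varepsilon_0>0$ such that, for each $0<\varepsilon<\varepsilon_0$, the LMI almost surely certifies $\gamma$ for all large $N$.
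2. If $\kappa_0>1+1/r$, then for each $\varepsilon>0$, almost surely for all large $N$, there are consistent stable controllable models of arbitrarily large gain.

*Proof.* 1) By stability and the ergodic theorem, the sample covariances converge almost surely. In particular, $H_0H_0^\top$ tends to a matrix with left kernel $\mathcal K$, while $\mathcal VH_0^\top\to0$ and $\mathcal V\mathcal V^\top\to I\otimes\Lambda$. Hence $\Gamma_\perp\to I\otimes\Lambda$. For large $N$, Assumption 1 and persistency of excitation hold, and $\sigma,h$ can be taken deterministic and independent of $N$. Apply Theorem 3 with $(1-\delta)\Lambda$ for a small $\delta>0$, using the uniformity in Lemma 4.

2) Take $x^\top$ to be the first row of $S$ and $c=1-\frac1r\sum_{j=1}^rz^j$. Then $c^\top\Gamma c\to(1+1/r)\varepsilon^2x^\top\Lambda x$, and the noise bound eventually holds strictly. Apply Lemma 3. ∎

We next construct finite experiments that match Theorems 1 and 2.

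**Theorem 4.** Let $\Theta^\circ$ satisfy Assumption 2 and have a strict storage function, and let $\kappa\ge1$. In each case below, there is an experiment with slack $\kappa$ such that every model in $\Sigma_\varepsilon$ is dissipative for all sufficiently small $\varepsilon>0$.

1. $\kappa<1+1/r$. Here the weight is uniform and the LMI of [1] is feasible.
2. $p=1$, $r\ge4$ and, with $b=\lfloor\sqrt r\rfloor$,
$$\kappa<1+\frac{2}{(1+3/b)(r+4\pi b)}=1+\frac2r-O(r^{-3/2}).$$
3. $p=1$, $r$ is odd and
$$\kappa<\Big(1-\frac1{2(r+1)}\Big)^{-1}\Big(1-\frac2{3(r+1)}\Big)^{-1}. \tag{6}$$
Here the weight is uniform and $\bar\kappa=\kappa$.

*Proof.* We support the noise in an interval $[l,N_1]$, keep $u=0$ through time $N_1+r$, and then apply a persistently exciting input. The weight will not couple these two phases. Thus $\mathcal VH_0^\top=0$ and $\Gamma_\perp=\mathcal V\mathcal V^\top$.

*Case 1.* Apply one unit pulse to each noise channel, spaced $r+1$ samples apart. Then $\Gamma_\perp=I/T$. Take $R=\kappa I/T$ and apply Theorem 3.

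*Reduction of cases 2 and 3.* It suffices to arrange $\Gamma_\perp=\Gamma\succ0$, with $c^\top\Gamma c>R$ for every multiplier that vanishes on the circle. Indeed, the convex set of multipliers with $c^\top\Gamma c\le R$ contains 1. By Rouché's theorem, none of its members then has a zero in $|z|\le1$.

For each such $c$, the future energy $W=\sum_{i\ge k}\eta_i^2$ of the recursion $c\eta=0$ is a quadratic form in $\xi_k$. By Lemma 5, $c\Theta^\circ$ has a strict storage function. This property is open, so Lemma 4 applies.

*Case 2.* Partition the odd indices in $\{1,\dots,r\}$ into consecutive groups of $b$ to $2b-1$ elements, and do the same for the even indices. Let $\mathcal A$ be the orthogonal projector that averages within groups. Put
$$G'=\frac{I+3\mathcal A}{1+3/b},\qquad G=\operatorname{diag}(1,G').$$
The largest diagonal entry of $G$ is 1. A single pulse $v_l=1$, with $M=\operatorname{diag}(G,I)$ and $R=\kappa$, gives $\Gamma=G$.

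Suppose that $c(e^{i\omega})=0$. Since $c$ is real and $c^\top Gc$ is unchanged under $c(z)\mapsto c(-z)$, we may take $0\le\omega\le\pi/2$. Write $c=(1,d)$ and $\phi=(\cos j\omega)_{j=1}^r$. Then $d^\top\phi=-1$, so
$$c^\top Gc\ge1+\frac1{\phi^\top G'^{-1}\phi},\qquad \frac{\phi^\top G'^{-1}\phi}{1+3/b}=\frac14|\phi|^2+\frac34|\phi-\mathcal A\phi|^2.$$
If $\omega\le1/(8b)$, then $\phi$ varies by at most $1/2$ within each group, and the last expression is at most $7r/16$. Otherwise it is at most
$$|\phi|^2\le\frac r2+\frac1{2\sin\omega}\le\frac r2+2\pi b.$$
In both cases $c^\top Gc>\kappa$.

*Case 3.* The Appendix gives a positive definite Toeplitz matrix $G$ with unit diagonal such that $c^\top Gc$ is at least the right side of (6) for every multiplier that vanishes on the circle. By the Yule–Walker construction, $G$ is the autocorrelation matrix of the impulse response of a stable autoregressive filter. For any $\delta>0$, truncating and normalizing this response gives a finite noise sequence of unit energy with $T\Gamma\succeq(1-\delta)G$. Take $R=\kappa/T$ and $\delta$ small. ∎

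**Example 1.** For the uniform weight, the bounds are close already for small $r$.

| $r$ | 1 | 3 | 5 | 7 |
|---|---|---|---|---|
| Common storage, $1+1/r$ | 2 | 1.333 | 1.200 | 1.143 |
| Model-dependent, attainable below | 2 | 1.371 | 1.227 | 1.163 |
| Model-dependent, impossible from | 2 | 1.373 | 1.232 | 1.168 |

Take a stable minimal single-output plant, $r=3$, and the experiment of case 3 with $\kappa=1.35$. As $\varepsilon\to0$, the largest gain of a consistent model tends to the true gain. Yet by Theorem 1, no common storage function certifies any finite gain.

## VI. Application example

The numerical study [1, Ex. 2] has two outputs and converts a sample bound $|v_k|\le\bar v$ into $VV^\top\preceq T\bar v^2I$. With an overestimated lag, this conversion always fails, even if the samples are reweighted.

**Corollary 2.** Let $p\ge2$, $\deg\Theta^\circ<l$, and $|v_k|\le\bar v$ for all $k$, where $\bar v>0$. For any weights $\tau_k\ge0$, not all zero, put $M=\operatorname{diag}(\tau_k)$ and $R=\bar v^2\sum_k\tau_k\,I$. Then $\Sigma$ contains a model that is not dissipative for any supply rate.

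*Proof.* Average $c^\top\Gamma c$ over $c=1\pm z$ and over the $p$ coordinate directions $x$. The result is
$$\frac1p\sum_k\tau_k\big(|v_k|^2+|v_{k-1}|^2\big)\le\frac2p\,\bar v^2\sum_k\tau_k\le x^\top Rx.$$
Lemma 3 therefore applies to one of these choices. ∎

In this setting, the failure described in [1, Rem. 9] is a property of the consistent set. Neither more data, smaller noise nor another storage function can remove it.

## VII. Conclusion and Outlook

Under a centered quadratic bound on the equation error, $r$ excess lags require the noise energy to be known to relative accuracy of order $1/r$. The best coefficient is exactly 1 for common storage functions, and it is attained by the LMI of [1]. It is asymptotically 2 when both the storage function and the noise weight are unrestricted.

For uniform weights and odd $r$, we have located the coefficient between $7/6$ and $\pi^2/8$, but have not determined it. Our impossibility results do not cover tests that know the system order or use a non-quadratic noise description. Beyond the thresholds of Theorem 2, some additional information of this kind is necessary.

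## Appendix: The matrix for case 3 of Theorem 4

Let $\nu=r+1$, which is even. Index vectors by $j=0,\dots,r$. Let $\mathbf 1$ be the all-ones vector and $\mathbf a=((-1)^j)_j$. These vectors are orthogonal. Put
$$A=I-\frac{\mathbf 1\mathbf 1^\top+\mathbf a\mathbf a^\top}{4\nu},\qquad\text{so that}\qquad A^{-1}=I+\frac{\mathbf 1\mathbf 1^\top+\mathbf a\mathbf a^\top}{3\nu}.$$
Then $G=A/(1-\frac1{2\nu})$ is positive definite and Toeplitz with unit diagonal. We must show that $c^\top Ac\ge(1-\frac2{3\nu})^{-1}$ for every multiplier with $c(e^{i\omega})=0$. By symmetry, take $0\le\omega\le\pi/2$.

Let $\phi=(\cos j\omega)_j$. Let $\alpha$ and $\beta$ be the means of $\phi_j$ over even and odd $j$, and let $\chi$ be the mean of $\cos2j\omega$ over all $j$. We claim that
$$6(\chi-\alpha)+\alpha^2+2\beta^2\le3. \tag{7}$$
Equality holds at $\omega=0$. For $\omega>0$, put
$$t=-\frac{\sin((\nu-1)\omega)}{\nu\sin\omega}=\frac{\cos\nu\omega-\sin\nu\omega\cot\omega}{\nu}.$$
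Geometric summation gives
$$\alpha=\frac1\nu-t,\qquad\beta=\frac{\sin\nu\omega}{\nu\sin\omega},\qquad\chi-\alpha=(1-\cos\nu\omega)\,t.$$
If $t\le0$, then (7) follows from $|\alpha|,|\beta|\le1$.

If $t>0$, then $(\nu-1)\omega>\pi$. Hence $\nu\ge4$ and $\nu\sin\omega\ge\nu\sin(\pi/\nu)\ge2\sqrt2$, which gives $\alpha^2,\beta^2\le1/8$. Also $0\le\cot\omega\le(\nu-1)/\pi$. The elementary bounds
$$(1-\cos\varphi)\cos\varphi\le\tfrac14,\qquad(1-\cos\varphi)|\sin\varphi|\le\tfrac{3\sqrt3}4$$
now yield
$$\chi-\alpha\le\frac1\nu\Big(\frac14+(\nu-1)\frac{3\sqrt3}{4\pi}\Big)<0.42.$$
Since $6\cdot0.42+3/8<3$, this proves (7).

Finally, let $f=(1,0,\dots,0)^\top-\lambda\phi/\nu$. Then $c^\top f=1$ and
$$\nu(f^\top A^{-1}f-1)=\frac23-\frac23(3+\alpha)\lambda+\frac16(3+3\chi+\alpha^2+\beta^2)\lambda^2.$$
Inequality (7) is equivalent to $3+3\chi+\alpha^2+\beta^2\le(3+\alpha)^2/2$. For $\lambda=4/(3+\alpha)$, the right side of the display is therefore at most $-2/3$. The inequality $1\le(c^\top Ac)(f^\top A^{-1}f)$ completes the proof. ∎
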